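# ROTATION AND DECAY SUFFICE: LENGTH-UNIFORM APPROXIMATION OF NON-EXPANSIVE LINEAR RECURRENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A state-space head whose transition is a scalar decay times a rotation reduces to scalar state-space duality (SSD) by a change of frame. Such a head forgets all directions at the same rate, whereas the delta rule erases one direction and keeps the others. We determine what this restriction costs when the token-local maps between layers are unrestricted. For every dimension $d$ and accuracy $\varepsilon$, one stack of $3d$ damped-rotation layers approximates every $d$-dimensional linear recurrence whose transitions have spectral norm at most one. Each past write is reproduced with error at most $\varepsilon$ times its size, **at all sequence lengths**. The stack has $O(d\log(d/\varepsilon))$ heads per layer, uses rotations of dimension at most $2d$, and needs logarithmic precision. Its token-local maps are explicit but discontinuous. Linear depth is also necessary. At bounded state size and logarithmic fixed-point precision, fewer than $\lfloor d/2\rfloor$ layers cannot approximate a single delta-rule head on all inputs, whatever rotations they use. This obstruction concerns the worst case: on the same task, one layer of random heads succeeds with high probability on each fixed input.

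## 1 INTRODUCTION

Linear recurrent layers manage their memory in two ways. The first rotates the state and damps it by a scalar. Mamba-2 uses decay alone, Mamba-3 adds planar rotations, and CARACAL adds noncommuting rotations of three-dimensional space (Dao & Gu, 2024; Lahoti et al., 2026; Anonymous, 2026). The second edits the state selectively. DeltaNet and its successors shrink the component along an input-dependent key and retain the rest (Yang et al., 2024; 2025; Siems et al., 2025).

Damped rotations are tied to SSD. Their accumulated rotation moves into the keys and queries, leaving a scalar recurrence. Among invertible transitions, only scaled rotations and reflections in a common basis admit this reduction with bounded square factors (Rochau, 2027, Theorem 29). Selective erasure has no such form, and CARACAL's authors add it in a separate variant, CARACAL-Δ. It is not evident that depth can replace erasure. A recurrence may keep some directions forever while dissipating others at arbitrarily different rates, so small simulation errors can accumulate without bound. This raises a question:

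*Can a fixed stack of damped rotations reproduce arbitrary selective forgetting at every sequence length, and how deep must it be?*

It can, and the required depth is linear in the dimension. We allow general token-local maps between layers and decays anywhere in $[0,1]$ (Section 3). We prove the following.

- **One stack for all lengths.** A stack of $3d$ layers approximates the kernel of every recurrence with $d\times d$ transitions of spectral norm at most one. The error bound and the parameters are independent of length. It uses $O(d\log(d/\varepsilon))$ heads per layer, with rotations of dimension at most $2d$ (Theorem 3).
- **Three-dimensional rotations cover three-dimensional blocks.** For $d\le3$, the same guarantee holds with $\mathrm{SO}(3)$ heads alone, using $O(\varepsilon^{-1}\log(1/\varepsilon))$ heads per layer (Theorem 3(ii)).
- **One delta-rule head is worth $\Theta(d)$ layers.** A stack of bounded size with fewer than $\lfloor d/2\rfloor$ layers needs $T^{\Omega(1)}$ bits of fixed-point precision to follow one delta-rule head on all inputs of length $T$. The bound uses no complexity assumption (Theorem 4).
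- **One random layer for each fixed input.** A classical averaging identity gives a single layer of $H$ heads whose mean squared error is at most the target's dissipated energy divided by $H$ (Proposition 5).

## 2 RELATED WORK

**Finite state tracking.** The Krohn–Rhodes theorem builds finite automata from groups and resets (Krohn & Rhodes, 1965). It underlies constructions for regular languages in linear RNNs (Grazzi et al., 2025; Siems et al., 2025). Shakerinava et al. (2026) classify the finite groups tracked by diagonal stacks. The closest work is Rochau (2027), who studies rotation blocks of arbitrary size and classifies the finite groups decided by continuous stacks. These results hold at all lengths, for finite targets. Our target has a continuum of states and irreversible transitions. Our induction on rank is analogous to Zeiger's (1967) induction on sets of states.

**Continuous targets.** Approximation at all times is classical under fading memory (Boyd & Chua, 1985). Universality results for selective SSMs and linear controlled differential equations concern compact sets of input paths (Muca Cirone et al., 2024; Walker et al., 2025). Heo et al. (2026) study how depth reduces approximation error, and Merrill et al. (2026) give circuit bounds for linear RNNs. Theorem 3 needs neither fading memory nor a bounded horizon.

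**Dissipation from unitary evolution.** Writing contractions as averages of unitaries goes back to Nelson (1961) and Harris (1972). An et al. (2023) express dissipative evolutions as linear combinations of unitary ones. Propositions 2(i) and 5 use this idea. Ahmadinejad et al. (2023) introduced a notion of matrix approximation, measured against dissipation, that survives long products. Proposition 1 is a holomorphic formulation of that principle.

**Lower bounds.** Removing one layer at a time by making idempotents invisible to a group follows Rhodes & Tilson (1972). Steering a vector with slowly moving projections is known from quantum measurement (Aharonov & Vardi, 1980). We also use the shrinking of iterated commutators near the identity (see Thom, 2013) and their persistence in $A_5$ (Barrington, 1989).

## 3 BACKGROUND

**Non-expansive recurrences.** States are columns, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the spectral norm. A *contraction* is a matrix with $\|A\|\le1$. The target is

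$$s_t=A_ts_{t-1}+b_t=\sum_{j\le t}K_{t,j}b_j,\qquad K_{t,j}=A_t\cdots A_{j+1},\qquad s_0=0. \tag{1}$$

Token $t$ supplies a contraction $A_t\in\mathbb R^{d\times d}$ and a write $b_t\in\mathbb R^d$. The delta rule has $A_t=I-\beta_tk_tk_t^{\mathsf T}$, with $|k_t|=1$ and $\beta_t\in[0,2]$. Gated DeltaNet, DeltaProduct, and CARACAL-Δ also have this non-expansive property.

**Damped-rotation stacks.** A *head* has a fixed initial state $Z_0\in\mathbb R^{r\times c}$ and the update

$$Z_t=\alpha_tR_tZ_{t-1}+V_t,\qquad \alpha_t\in[0,1],\quad R_t\in\mathrm{SO}(r). \tag{2}$$

It is *scalar* if $R_t=I$ always. With $Q_t=R_t\cdots R_1$, the state $Q_t^{\mathsf T}Z_t$ follows a scalar recurrence, so each column is an SSD channel. A complex unitary $k\times k$ matrix is viewed as an element of $\mathrm{SO}(2k)$.

A *layer* is a finite list of heads. Its controls $(\alpha_t,R_t,V_t)$ are functions of the position $t$, the current token, and the current states of lower layers. The output $\hat s_t$ is a function of the position, the token, and all current states. We call these functions *controllers*. They may be arbitrary and are evaluated exactly. The *size* of a stack is its total number of state coordinates.

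**Precision.** A stack runs at *precision $p$* if initial states and writes $V_t$ have Frobenius norm at most $2^p$, and each update (2) receives an additive error of Frobenius norm at most $2^{-p}$. A guarantee at precision $p$ must hold for every choice of these errors. This models fixed-point rounding and prevents a stack from storing its history in the digits of one number.

## 4 SIMULATING SELECTIVE FORGETTING

We first identify errors that do not accumulate (Section 4.1). Rotations reproduce any segment of bounded dissipation up to such an error (Section 4.2). A segment of large dissipation destroys one dimension, which permits an induction (Section 4.3). Section 4.4 shows that linear depth is unavoidable, and Section 4.5 treats random heads.

### 4.1 ERRORS THAT DO NOT ACCUMULATE

For $0<\delta<1$, write $A\approx_\delta\tilde A$ if some holomorphic map $\Phi$ from the disc $\{|z|<1/\delta\}$ to the complex contractions has $\Phi(0)=A$ and $\Phi(1)=\tilde A$. In particular, both matrices are contractions. The dissipation of a contraction $A$ on a vector $v$ is measured by

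$$D_A(v)=\big(|v|^2-|Av|^2\big)^{1/2}.$$

**Proposition 1.**

*(i) If $A_j\approx_\delta\tilde A_j$ for $1\le j\le n$, then $A_n\cdots A_1\approx_\delta\tilde A_n\cdots\tilde A_1$. The two products differ by at most $2\delta$ in norm.*

*(ii) Let $\delta<1/2$. If $\tilde A$ is obtained from a contraction $A$ by moving some singular values within $[0,\delta]$, then $A\approx_{2\delta}\tilde A$.*

*(iii) If $A$ is a contraction and $|\langle u,Xv\rangle|\le\frac12D_{A^*}(u)D_A(v)$ for all complex $u,v$, then $A+X$ is a contraction.*

The bound in (i) does not involve $n$. Part (iii) shows how to obtain the relation: the error in each direction must be small compared with the dissipation in that direction. Appendix A.1 gives the proof.

### 4.2 DISSIPATION FROM ROTATIONS

Every invertible real contraction has the form $Oe^{-L}$, with $O$ orthogonal and $L$ symmetric positive semidefinite. For a segment of such transitions, define

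$$P(z)=O_ne^{-zL_n}\cdots O_1e^{-zL_1}. \tag{3}$$

The true product is $P(1)$. For imaginary $z$ every factor is unitary, so one head computes $P(z)$. We extrapolate from imaginary arguments to $z=1$.

**Proposition 2.** *Let $0<\delta<1$.*

*(i) Suppose $\sum_j\operatorname{tr}L_j\le\Lambda$ and $m\ge9\Lambda+\log_2(84/\delta)$. For $1\le l\le m$, set $z_l=\mathrm il/m$ and $c_l=\prod_{h\ne l}(1-z_h)/(z_l-z_h)$. Then*

$$P(1)\approx_\delta\operatorname{Re}\sum_{l=1}^mc_lP(z_l). \tag{4}$$

*(ii) If every $O_j=I$ and $\sum_j\operatorname{tr}L_j\le\delta/6$, then $P(1)\approx_\delta\exp(-\sum_jL_j)$.*

The number of heads in (i) depends on the total dissipation, and not on the length of the segment or the amount of rotation. Appendix A.2 gives the proof.

### 4.3 ONE STACK FOR ALL LENGTHS

**Theorem 3.** *For every $d\ge1$ and $0<\varepsilon\le1/2$, there is a stack of $3d$ layers, depending only on $d$ and $\varepsilon$, with the following property. On every input to Eq. (1), its output in exact arithmetic is $\hat s_t=\sum_{j\le t}\hat K_{t,j}b_j$. The matrices $\hat K_{t,j}$ do not depend on the writes, and*

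$$\boxed{\ \|\hat K_{t,j}-A_t\cdots A_{j+1}\|\le\varepsilon\qquad\text{for all }1\le j\le t<\infty.\ } \tag{5}$$

*The stack can be chosen in either of two forms.*

*(i) It has $O(d\log(d/\varepsilon))$ heads per layer, with rotations of dimension at most $2d$.*

*(ii) It has $O(d^2\varepsilon^{-1}\log(d/\varepsilon))$ heads per layer. At most $2d$ heads in the whole stack are non-scalar, with rotations of dimension at most $d+1$. If $d\le3$, all rotations can be taken in $\mathrm{SO}(3)$.*

*For either form there is $C=C(d,\varepsilon)$ such that, whenever $t\le T$, all $|b_j|\le1$, and $2^p\ge CT^4$, the output at precision $p$ satisfies*

$$|\hat s_t-s_t|\le\varepsilon\sum_{j\le t}|b_j|+CT^42^{-p}. \tag{6}$$

A scalar clock sums $\operatorname{tr}L_t$, which is the logarithmic loss of volume. It cuts the input into *epochs* of comparable loss. The loss in an epoch is small enough for Proposition 2 and large enough to force a tiny singular value. Deleting that singular value leaves a non-expansive recurrence between epoch boundaries in one less dimension. Three layers perform this reduction, and Proposition 1 makes its error independent of the number of epochs. Appendix A.3 gives the algorithm and its analysis.

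The controllers use only arithmetic, singular value decompositions, exponentials, logarithms, rounding, and comparisons. Errors from different writes add. To obtain absolute error $1/T$ on $T$ unit writes, one can take $\varepsilon=T^{-2}$ in form (i), which costs $O(d\log(dT))$ heads per layer at the same depth.

### 4.4 LINEAR DEPTH IS NECESSARY

Write $\Pi_k=I-kk^{\mathsf T}$ for a unit vector $k$. An *erasure sequence* begins with the token $(\Pi_{e_1},e_1)$, which stores $s_1=e_1$. Every later token is $(I,0)$ or $(\Pi_k,0)$ for some unit $k\in\mathbb R^d$. These are inputs to a single delta-rule head with $\beta_t\in\{0,1\}$.

**Theorem 4.** *Fix $L$, $W$, and $d\ge2L+2$. There are $c>0$ and $T_0$ such that the following holds for $T\ge T_0$. If a stack with $L$ layers and size at most $W$ achieves $|\hat s_t-s_t|\le1/3$ at precision $p$ on all erasure sequences of length at most $T$, then $p\ge T^c$. The stack may depend on $T$.*

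Let $\mathcal D(d)$ be the least depth that solves this task for every $T$ with bounded size and $O(\log T)$ precision. Theorems 3 and 4 give

$$\lfloor d/2\rfloor\le\mathcal D(d)\le3d.$$

The proof spends two dimensions to defeat each layer. Repeating a projection does not change the target, but a suitable repetition is almost invisible to the layer's rotations. A slowly moving sequence of such projections rotates the target state. Commutators in $A_5$ then preserve the target's motion while shrinking its trace in the layer below the rounding error. The next layer faces the original problem in dimension $d-2$. Appendix A.4 gives the proof, which also covers short convolutions.

### 4.5 ONE RANDOM LAYER

Choose a polar decomposition $A=OS$ of each contraction. For $|\zeta|\le1$, let $U_\zeta(A)=O\varphi_\zeta(S)$, where $\varphi_\zeta(\sigma)=(\sigma+\zeta)/(1+\zeta\sigma)$ and $\varphi_\zeta(1)=1$. This matrix is unitary when $|\zeta|=1$.

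**Proposition 5.** *Draw $\zeta_1,\dots,\zeta_H$ independently and uniformly from the unit circle. Run the undamped heads $Z^h_t=U_{\zeta_h}(A_t)Z^h_{t-1}+b_t$ from zero in exact arithmetic, and output $\hat s_t=\operatorname{Re}\frac1H\sum_hZ^h_t$. For every fixed input to Eq. (1) and every $t$,*

$$\mathbb E|\hat s_t-s_t|^2\le\frac1H\sum_{j\le t}\big(|s_{j-1}|^2-|A_js_{j-1}|^2\big). \tag{7}$$

On an erasure sequence the sum is at most one, so the error exceeds $1/3$ with probability at most $9/H$. The hard inputs in Theorem 4 must therefore be chosen with knowledge of the stack. Appendix A.5 gives the proof.

## 5 DISCUSSION AND CONCLUSION

Stacks of the transitions that reduce to scalar SSD can approximate every non-expansive linear recurrence, with no deterioration as the sequence grows. Selective erasure saves depth: in the worst case, one delta-rule head of dimension $d$ does the work of $\Theta(d)$ damped-rotation layers.

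These are statements about expressivity, and we claim neither learnability nor a speedup. Our controllers are discontinuous and more general than CARACAL's projections. They use the decay endpoints zero and one, and the rotation dimension grows with $d$. Transitions of spectral norm above one are not covered. The lower bound assumes bounded size and absolute rounding errors. It leaves open growing size, floating-point arithmetic, and the constant in $\mathcal D(d)$.

## A PROOFS AND DERIVATIONS

### A.1 HOLOMORPHIC APPROXIMATION

*Proof of Proposition 1.* (i) The product $\Phi=\Phi_n\cdots\Phi_1$ of the witnessing maps is holomorphic and contraction-valued on the same disc. For unit $u,v$, the function $\langle u,(\Phi(z)-\Phi(0))v\rangle$ vanishes at zero and has modulus at most two. The Schwarz lemma bounds its value at $z=1$ by $2\delta$.

(ii) Take $\Phi(z)=A+z(\tilde A-A)$. In the common singular bases it is diagonal. For $|z|<1/(2\delta)$, each changed entry has modulus at most $\delta+\delta|z|\le1$.

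(iii) For unit $u,v$,

$$|\langle u,Av\rangle|\le\min\{|Av|,|A^*u|\}\le1-\tfrac12\max\{D_A(v),D_{A^*}(u)\}^2\le1-\tfrac12D_{A^*}(u)D_A(v).$$

Adding the bound on $X$ gives $|\langle u,(A+X)v\rangle|\le1$. □

### A.2 EXTRAPOLATION FROM IMAGINARY ARGUMENTS

*Proof of Proposition 2.* Put $Q_j=O_j\cdots O_1$. Then $Q_n^{\mathsf T}P(z)$ is the ordered product of the matrices $\exp(-zQ_{j-1}^{\mathsf T}L_jQ_{j-1})$. Multiplication by $Q_n$ preserves $\approx_\delta$ and commutes with taking real parts. We may therefore assume that all $O_j=I$.

Set $L(t)=L_j$ on $[j-1,j)$. Let $\Psi_z(t,s)$ be the propagator of $\dot x=-zL(t)x$, so that $P(z)=\Psi_z(n,0)$. Applying variation of constants twice gives

$$\begin{aligned}P(z)-P(w)={}&(w-z)\int_0^n\Psi_w(n,t)L(t)\Psi_w(t,0)\,dt\\&+(w-z)^2\iint_{s<t}\Psi_w(n,t)L(t)\Psi_z(t,s)L(s)\Psi_w(s,0)\,ds\,dt.\end{aligned}\tag{8}$$

(i) Write $P=P(1)$. For complex $u,v$, set $x(t)=\Psi_1(t,0)v$ and $y(t)=\Psi_1(n,t)^*u$. Differentiating $|x|^2$ and $|y|^2$ gives

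$$\int|L^{1/2}x|^2=\tfrac12D_P(v)^2,\qquad\int|L^{1/2}y|^2=\tfrac12D_{P^*}(u)^2.$$

Since $\int\|L\|\le\Lambda$, Cauchy–Schwarz gives $\int|Lx|\le(\Lambda/2)^{1/2}D_P(v)$, and similarly for $y$. Also $\|\Psi_z\|\le e^{|z|\Lambda}$. By Eq. (8) with $w=1$, the entire function $f(z)=\langle u,(P(z)-P)v\rangle$ satisfies

$$|f(z)|\le\tfrac12\big(|1-z|+|1-z|^2\Lambda e^{|z|\Lambda}\big)D_{P^*}(u)D_P(v).$$

On $|z|=5$ the coefficient is at most $21e^{6\Lambda}$. Hermite's interpolation formula reads

$$f(1)-\sum_lc_lf(z_l)=\frac1{2\pi\mathrm i}\oint_{|z|=5}\frac{f(z)}{z-1}\prod_l\frac{1-z_l}{z-z_l}\,dz.$$

Each factor in the product has modulus at most $1/2$. The right side is therefore at most $2^{1-m}\max_{|z|=5}|f|$ in modulus. We have $f(1)=0$ and $\sum_lc_l=1$. Hence $X=\sum_lc_lP(z_l)-P$ satisfies

$$|\langle u,Xv\rangle|\le42\cdot2^{-m}e^{6\Lambda}D_{P^*}(u)D_P(v)\le\tfrac\delta2D_{P^*}(u)D_P(v).$$

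Because $P$ is real, the same bound holds for the entrywise conjugate of $X$, and so for $\operatorname{Re}X$. By Proposition 1(iii), $P+z\operatorname{Re}X$ is a contraction for $|z|<1/\delta$. This proves Eq. (4).

(ii) Put $S=\sum_jL_j$ and $\eta=\delta/6$. Use Eq. (8) with $w=0$ and $z=1$. Since $\|\Psi_1\|\le1$ and $\int|Lv|\le\eta^{1/2}|S^{1/2}v|$,

$$|\langle u,(P-I+S)v\rangle|\le\eta|S^{1/2}u||S^{1/2}v|\le\eta D_{I-S}(u)D_{I-S}(v).$$

The last inequality uses $2S-S^2\succeq S$. The same estimate applies to $e^{-S}$, viewed as a product with one factor. Thus $(1-z)P+ze^{-S}-(I-S)$ obeys this estimate with $\eta(1+2|z|)$ in place of $\eta$. For $|z|<1/\delta$ that constant is at most $1/2$. Proposition 1(iii) shows that $(1-z)P+ze^{-S}$ is a contraction. □

### A.3 THE STACK: ALGORITHM, ERROR, AND PRECISION

Fix

$$\delta=\frac\varepsilon{24d},\qquad\Gamma=\lceil d\log(1/\delta)\rceil+2,\qquad m=\lceil27\Gamma+\log_2(84/\delta)\rceil.$$

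The stack applies Algorithm 1 for $k=d,d-1,\dots,1$. The stream emitted at $k=1$ has dimension zero and needs no layers.

---

**Algorithm 1** Removing one dimension with three layers

**Input:** a stream $(A_t,b_t)$ of dimension $k$. Raise every singular value of $A_t$ below $\delta$ to $\delta$, and write the result as $O_te^{-L_t}$.

1. **Run the clock (first layer).** Round $\operatorname{tr}L_t$ up to a multiple $\lambda_t$ of $4^{-\lceil\log_2t\rceil}$. A scalar head computes $\tau_t=\sum_{j\le t}\lambda_j$. Controllers read it by rounding to the same grid and recover $\tau_{t-1}=\tau_t-\lambda_t$. Token $t$ belongs to *epoch* $n=\lfloor\tau_{t-1}/(2\Gamma)\rfloor$. It *closes* that epoch if $\tau_t\ge2\Gamma(n+1)$.

2. **Compute within the epoch (second layer).** Keep two banks of $m$ heads, each with state in $\mathbb C^{k\times(k+1)}$, initially $(I\mid0)$. During epoch $n$, head $l$ of bank $n\bmod2$ performs
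$$Z^l_t=O_te^{-z_lL_t}Z^l_{t-1}+(0\mid b_t).$$
The other bank uses $\alpha_t=0$ and writes $(I\mid0)$. From the active bank, read $(P_t\mid w_t)=\operatorname{Re}\sum_lc_lZ^l_t$.

3. **Store the boundary data (third layer).** When $t$ closes epoch $n$, set $E_n=P_t$ and $u_n=w_t$. Let $F_n\in\mathbb R^{k\times(k-1)}$ contain the leading $k-1$ left singular vectors of $E_n$. Write $(F_n\mid u_n)$ into scalar head $n\bmod2$ with $\alpha_t=0$. Otherwise these two heads hold their values. They start at zero, so $F_{-1}=0$ and $u_{-1}=0$.

4. **Emit and decode.** Emit a stream $(A'_t,b'_t)$ of dimension $k-1$, and let $y_t$ be the next stage's output on it. If $t$ closes epoch $n$, use
$$A'_t=F_n^{\mathsf T}E_nF_{n-1},\qquad b'_t=F_n^{\mathsf T}E_nu_{n-1},\qquad\hat s_t=F_ny_t+u_n.$$
At other tokens of epoch $n$, use
$$A'_t=I,\qquad b'_t=0,\qquad\hat s_t=P_t(F_{n-1}y_t+u_{n-1})+w_t.$$

If rounding errors make $P_t$ or $A'_t$ exceed norm one, divide it by its norm.

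---

*Proof of Theorem 3.* Every control in Algorithm 1 depends only on the position, the token, and lower layers. In exact arithmetic, the transitions and the matrices $P_t,F_n$ do not depend on the writes. The output is therefore linear in the writes. The head count for form (i) is $2m=O(d\log(d/\varepsilon))$.

**Epochs.** We have $0\le\lambda_t\le k\log(1/\delta)+1\le\Gamma$. Hence no epoch is skipped, and the clock increases by at most $3\Gamma$ in any epoch. It increases by at least $\Gamma$ in a closed epoch. Rounding upward contributes less than $\sum_tt^{-2}<2$ in total. A closed epoch therefore has $\sum\operatorname{tr}L_t\ge d\log(1/\delta)$.

For an interval $J$ inside one epoch, let $M(J)$ be the ordered product of $O_te^{-L_t}$ over $J$. Let $\tilde M(J)$ be its extrapolation in Eq. (4). Proposition 2(i), with $\Lambda=3\Gamma$, gives $M(J)\approx_\delta\tilde M(J)$. If the current epoch begins at token $a$, step 2 computes

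$$P_t=\tilde M([a,t]),\qquad w_t=\sum_{j=a}^t\tilde M((j,t])\,b_j. \tag{9}$$

For a closed epoch $J$, we have $|\det M(J)|\le\delta^d\le\delta^k$, so its least singular value is at most $\delta$. By Proposition 1(i), the least singular value of $E_n$ is at most $3\delta$. We use only the bound $4\delta$, which leaves room for rounding. The matrix $F_nF_n^{\mathsf T}E_n$ is $E_n$ with this singular value set to zero. Thus

$$E_n\approx_{8\delta}F_nF_n^{\mathsf T}E_n. \tag{10}$$

**Error of one stage.** Suppose first that $y_t$ solves the emitted recurrence exactly. Let $x_n$ be the output at the close of epoch $n$, with $x_{-1}=0$. Step 4 gives

$$x_n=F_nF_n^{\mathsf T}E_nx_{n-1}+u_n. \tag{11}$$

At other tokens of epoch $n$ the output is $P_tx_{n-1}+w_t$. The coefficient of $b_j$ in the output at time $t$ therefore arises from $A_t\cdots A_{j+1}$ through three replacements:

1. Replace each $A_i$ by $O_ie^{-L_i}$.
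2. Cut $(j,t]$ at epoch boundaries, and replace each $M(J)$ by $\tilde M(J)$.
3. Replace $E_n$ by $F_nF_n^{\mathsf T}E_n$ for each closed epoch after that of $j$.

By Proposition 1 and Eq. (10), these change the product by at most $4\delta$, $2\delta$, and $16\delta$. The total is $22\delta$, regardless of the number of factors.

**Induction on dimension.** Every emitted $A'_t$ is a contraction. Each $b_j$ enters at most one emitted write, and does so through a contraction. The decoder applies a contraction to $y_t$. A kernel error $\varepsilon'$ in the next stage thus gives kernel error at most $22\delta+\varepsilon'$ in this one. The full stack has error at most $22d\delta\le\varepsilon$. This proves Eq. (5) for form (i).

**Form (ii).** Add to the clock layer a head that tracks $Q_t=O_t\cdots O_1$, using the rotations $\operatorname{diag}(O_t,\det O_t)\in\mathrm{SO}(k+1)$. For $k=3$, use instead two $\mathrm{SO}(3)$ heads, with transitions $(\det O_t)O_t$ and $\operatorname{diag}(\det O_t,\det O_t,1)$.

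In the frame $Q_t$, the recurrence has transitions $e^{-\bar L_t}$ and writes $\bar b_t$, where

$$\bar L_t=Q_{t-1}^{\mathsf T}L_tQ_{t-1},\qquad\bar b_t=Q_t^{\mathsf T}b_t,\qquad Q_{t-1}=O_t^{\mathsf T}Q_t.$$

Run the stage in this frame and multiply its output by $Q_t$. Only step 2 changes.

Let $\eta=1/\lceil6/\delta\rceil$. For each integer $i$, divide the tokens with $\lfloor\tau_{t-1}/\eta\rfloor=i$ into two *pieces*. The first contains those with $\tau_t<(i+1)\eta$, and has total trace below $\eta$. The second contains at most one token. Pieces are consecutive intervals, and an epoch has at most $4\Gamma/\eta$ of them. The clock identifies the current piece.

Each bank now has one scalar head per piece, which sums $(\bar L_t\mid\bar b_t)$ over that piece. The inactive bank is reset to zero. A piece with sums $(S\mid v)$ represents the map $x\mapsto e^{-S}x+v$. The controller composes these maps in order to obtain $(P_t\mid w_t)$.

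This is exact on a piece with one token, and Proposition 2(ii) applies to the other pieces and their initial segments. By Proposition 1(i), the true partial product is again $\approx_\delta P_t$. The only additional error is that a write skips the remaining transitions of its own piece. Their product is within $\eta$ of $I$, and this occurs once per kernel entry. The stage error is at most $23\delta$. The head count is $O(\Gamma/\eta)=O(d^2\varepsilon^{-1}\log(d/\varepsilon))$.

**Precision.** Constants in this paragraph depend only on $d$ and $\varepsilon$. Consider a stage whose input consists of contractions and writes with $B=\sum_{t\le T}|b_t|\le2T$. Given its controls, a head accumulates error at most $T2^{-p}$. The clock's grid has spacing above $1/(4T^2)$, so the clock is read exactly when $2^p>8T^3$.

All other quantities read from the heads have error at most $\nu=O(T^22^{-p})$. This includes the effect of errors in $Q_t$ on the sums in form (ii). For large $C$, the computed $E_n$ is a contraction with least singular value at most $4\delta$. We define $F_n$ from this computed matrix, so Eq. (10) still holds. No continuity of singular vectors is needed.

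Replacing exact $P_t,E_n,w_t$ by their computed values changes each product of at most $T$ contractions by $O(T\nu)$, and changes each boundary write by $O(\nu)$. We make this replacement between steps 2 and 3 of the error analysis. Errors in reading $F_{n-1},u_{n-1}$ change each emitted transition and write by $O(\nu)$. By telescoping, these effects and the decoder's errors add $O(T\nu(1+B))=O(T^42^{-p})$ to the output error.

The emitted transitions are contractions. Up to any time, the total norm of the emitted writes exceeds that of the input writes by at most $O(T\nu)$, which is below $1/d$ for large $C$. The next stage therefore receives an admissible stream, with $B\le T+1$ throughout. Applying the estimate to the stream that each stage actually receives proves Eq. (6). All writes have norm $O(T)$, which is at most $2^p$. □

### A.4 THE DEPTH LOWER BOUND

Let $\mathcal K=\mathrm O(W)\times\mathbb T^W$, where $\mathbb T$ is the unit circle. Give it the maximum of the spectral and coordinatewise distances. This metric is invariant under left and right multiplication. The *product* of a word $g_1\cdots g_m$ is $g_m\cdots g_1$.

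**Lemma 6.** *For $0<\rho<1/2$ there is $m=O_W(\log^3(1/\rho))$ with the following property. Let $f_1,\dots,f_m:A_5\to\mathcal K$ be arbitrary maps such that the $\mathrm O(W)$ components of $f_t(g)$ and $f_t(1)$ are always within $1/4$. Then there are sixty words of length $m$, one with each product in $A_5$, whose images $f_m(g_m)\cdots f_1(g_1)$ are pairwise within $4\rho$.*

*Proof.* Take the least $i\ge1$ with $2^{-2^i}\le\rho$. Set $\ell=4^i=O(\log^2(1/\rho))$ and $\kappa=1/(100\ell)$. Let $\mu$ be Haar probability measure on $\mathcal K\times A_5$, and let $B_\rho$ be the $\rho$-ball about the identity of $\mathcal K$. Define

$$S_0=B_\rho\times\{1\},\qquad S_t=\bigcup_g(f_t(g),g)S_{t-1}.$$

We have $\log(1/\mu(S_0))=O_W(\log(1/\rho))$. Choose $m=O_W(\log^3(1/\rho))$ with $(1+\kappa)^m\mu(S_0)>1$. Some $t\le m$ then has $\mu(S_t)\le(1+\kappa)\mu(S_{t-1})$.

Put $S=S_{t-1}$ and $a_g=(f_t(1)^{-1}f_t(g),g)$. Both $S$ and $a_gS$ lie in $(f_t(1),1)^{-1}S_t$, so $\mu(S\setminus a_gS)\le\kappa\mu(S)$. The function $a\mapsto\mu(S\setminus aS)$ is subadditive and invariant under inversion. It is therefore at most $\ell\kappa\mu(S)$ on products of $\ell$ elements $a_g^{\pm1}$.

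Every $g\in A_5$ is a commutator $[g',g'']$ (Ore, 1951). Define $a_g^{(0)}=a_g$ and $a_g^{(h+1)}=[a_{g'}^{(h)},a_{g''}^{(h)}]$. Then $a_g^{(i)}$ has length at most $\ell$, has $A_5$ component $g$, and has trivial torus component. Orthogonal matrices satisfy

$$\|[U,V]-I\|\le2\|U-I\|\,\|V-I\|.$$

Starting from distance $1/4$, this puts the $\mathrm O(W)$ component of $a_g^{(i)}$ within $2^{-2^i}\le\rho$ of $I$.

Since $60\ell\kappa<1$, some $x\in S$ has $a_g^{(i)}x\in S$ for every $g$. These sixty points have distinct $A_5$ components. Each comes from a word of length $t-1$ whose image is within $2\rho$ of the $\mathcal K$ component of $x$. Padding all the words with the letter $1$ preserves their products and mutual distances. □

**Lemma 7.** *Let $g$ be a rotation of a two-dimensional plane in $\mathbb R^{n-1}=e_n^\perp\subset\mathbb R^n$, fixing the plane's orthogonal complement. For every $r\ge1$, some product of $3r$ projections $\Pi_k$, with unit $k\in\mathbb R^n$, agrees with $g$ on $\mathbb R^{n-1}$ up to norm $15/r$.*

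*Proof.* Suppose a plane rotation $R$ through angle $\theta$ takes a unit vector $a$ in that plane to $b$. On $a^\perp$, the maps $\Pi_b$ and $R$ differ only by a factor $\cos\theta$ in one direction. They agree there up to $\theta^2/2$, and $R$ maps $a^\perp$ onto $b^\perp$. Dividing a great-circle arc of length at most $\pi$ into $r$ equal steps thus approximates the rotation along that arc up to $\pi^2/(2r)$.

Choose a unit vector $a$ in the plane of $g$. Follow the arcs $e_n\to a\to ga\to e_n$, taking the middle arc in that plane. The three rotations send $a$ successively to $-e_n$, $-e_n$, and $ga$. Their composition fixes $e_n$ and preserves orientation on the span of $e_n$ and the plane, so it equals $g$. The total error is at most $3\pi^2/(2r)\le15/r$. □

*Proof of Theorem 4.* Put $q=2+p+\log_2T$. All constants and polynomial bounds below depend only on $d$ and $W$. View $\mathbb R^n$ as the span of the first $n$ coordinate vectors.

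A *run* for the first $j$ layers is a word of tokens $(I,0)$ and $(\Pi_k,0)$, together with admissible rounding errors for those layers. Let $X$ be a contraction preserving $\mathbb R^n$. A run *realizes $X$ on $\mathbb R^n$ up to $\gamma$* if its target product $P$ has $\|(P-X)|_{\mathbb R^n}\|\le\gamma$. These errors add under concatenation.

**Claim.** *Let $0\le j\le L$, $n=d-2j$, and $0<\gamma<1/2$. There is a length $\ell_j(\gamma)\le(q/\gamma)^{O(1)}$ with the following property. Take any time $1\le t\le T-\ell_j(\gamma)$, any state of the first $j$ layers reachable at that time, and any unit $k\in\mathbb R^n$. Two runs of length $\ell_j(\gamma)$ lead from that state to one common state of those layers. They realize $I$ and $\Pi_k$, respectively, on $\mathbb R^n$ up to $\gamma$.*

Call such a pair a *switch* with key $k$. Its two settings are *off* and *on*. For $j=0$, single tokens form a switch.

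Assume the claim for some $j<L$, so that $n\ge4$. We use switches of accuracy $\gamma'$, chosen below. For any fixed schedule of keys, construct switches consecutively, each starting at the common final state of its predecessor. They can then be set independently. Give layer $j+1$ no rounding errors for now. Its controls depend only on positions, tokens, and lower layers. Each setting of each switch therefore acts on each of its heads by a fixed map $Z\mapsto\alpha RZ+V$. Collect the rotations $R$ of all these heads into one block-diagonal element of $\mathrm O(W)$, the *rotation part*.

Fix the desired key $k\in\mathbb R^{n-2}$ and a unit vector $e\in\mathbb R^{n-2}$ orthogonal to it. Let $g_*$ exchange $k$ and $e_{n-1}$, negate $e$, and fix their orthogonal complement. This is a half-turn in three dimensions. All half-turns are conjugate in $\mathrm{SO}(3)$, so $g_*$ lies in an icosahedral group $G\cong A_5$ acting on that three-dimensional space.

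**Step 1: moving the target with little rotation in the layer.** Fix $r\ge1$. Choose $N=r^{O(1)}\cdot O(1)$ so that $\mathrm O(W)$ is covered by $N$ sets of diameter at most $1/(12r)$. Consider a *slot* of $N$ consecutive switches with one key. For $0\le a\le N$, turn on exactly the first $a$ switches. Two of these $N+1$ settings, say $a<b$, have rotation parts within $1/(12r)$.

Cancel their common outer factors. On the interval $(a,b]$, the rotation parts for all switches on and all switches off are then within $1/(12r)$. *Activate* the slot by turning on exactly this nonempty interval. Since projections are idempotent, an activated slot realizes a single projection, up to the errors of its switches.

For each nonidentity $g\in G$, schedule $3r$ slots with the keys from Lemma 7. These $\Sigma=177rN$ switches form a *block*. To set the block to $g$, activate the slots assigned to $g$ and leave all others off. To set it to $1$, leave everything off. Setting $g$ realizes $g$ on $\mathbb R^{n-1}$ up to $15/r+\Sigma\gamma'$. Its rotation part is within $1/4$ of that of setting $1$.

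**Step 2: matching rotations and decays.** Let $\rho=2^{-C_1q}$ for a large constant $C_1$. Put $M=\log(1/\rho)$, and take $m=O(q^3)$ from Lemma 6. Map each setting of a block to $\mathcal K$ using its rotation part and, for each head with block decay $\alpha$, the angle

$$\min\{-\log\alpha,M\}/(MT).$$

Sums of at most $T$ such angles lie in $[0,1]$. Capping at $M$ changes a product of decays by at most $\rho$.

Apply Lemma 6 to $m$ consecutive blocks. This gives a *superblock* with one setting for each $g\in G$. Across its settings, the rotation parts differ by at most $4\rho$ and the angle sums by at most $8\rho$. The decays therefore differ by at most $8MT\rho+2\rho$. Superblock $i$ thus acts on the vectorized state of layer $j+1$ by

$$z\mapsto B_i(g)z+v_i(g),\qquad\|B_i(g)\|\le1,\qquad\|B_i(g)-B_i(1)\|\le14MT\rho. \tag{12}$$

**Step 3: matching writes.** Take $m$ consecutive superblocks. There is a common bound $Y=O(T2^p)$ on the layer's states and on $\sum_i|v_i(g_i)|$. By Eq. (12), the final state under settings $g_1,\dots,g_m$ is within $14MT^2\rho Y$ of

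$$B_m(1)\cdots B_1(1)z+\sum_{i=1}^mB_m(1)\cdots B_{i+1}(1)\,v_i(g_i). \tag{13}$$

The first term is common to all settings, and the $i$th summand depends only on $g_i$. Divide its coordinates by $Y$ and regard them as angles. Their sums lie in $[-1,1]$. Apply Lemma 6 again, now with trivial $\mathrm O(W)$ component. We obtain two settings, with products $1$ and $g_*$, for which Eq. (13) differs by at most $8\rho Y$ in each coordinate.

The actual final states differ by $O(MT^32^p\rho)$. This is at most $2^{-p}$ when $C_1$ is large. One admissible rounding error at the last token makes them equal. We now have two runs that end in the same state of the first $j+1$ layers. They realize $I$ and $g_*$ on $\mathbb R^{n-1}$ up to $m^2(15/r+\Sigma\gamma')$.

**Step 4: recovering a switch.** Append the token $(\Pi_{e_{n-1}},0)$ to both runs. Repeat Steps 1–3 from their common state, extending each run by the new run of the same kind, and append that token again. On $\mathbb R^{n-2}$ the ideal products are $I$ and

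$$(\Pi_{e_{n-1}}g_*)^2=\Pi_k.$$

Indeed, $k$ is erased, $e$ is negated twice, and the remaining directions are fixed.

Choose $r=\lceil60m^2/\gamma\rceil$ and then $\gamma'=\gamma/(4m^2\Sigma)$. The total error $2m^2(15/r+\Sigma\gamma')$ is at most $\gamma$. The length is

$$\ell_{j+1}(\gamma)=2m^2\Sigma\,\ell_j(\gamma')+2.$$

The numbers $m,r,\Sigma,1/\gamma'$ are polynomial in $q/\gamma$, so this length is too. If it fits before time $T$, so do all the switches used. This proves the claim.

**Conclusion.** Suppose $\ell_L(1/12)+2\le T$. After the initial write, apply the claim with $j=L$, $k=e_1$, and $\gamma=1/12$. Append $(I,0)$ to both runs. The final positions, tokens, and states of all layers coincide, so the outputs coincide. The target states are within $1/12$ of $e_1$ and of $0$, respectively. They are at least $5/6$ apart, so one output has error above $1/3$.

A correct stack must therefore have $T<\ell_L(1/12)+2\le q^{O(1)}$. Since $q=2+p+\log_2T$, this gives $p\ge T^c$ for some $c>0$ and all sufficiently large $T$. □

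**Short convolutions.** Suppose controllers also see the previous $w$ tokens and lower-layer states, for fixed $w$. Append $w$ tokens $(I,0)$, without rounding errors, to the initial switches and after every merger in Step 3. The visible histories then coincide at all switch boundaries, and the same proof applies. This covers CARACAL's convolutions and two-endpoint writes.

### A.5 RANDOM HEADS

*Proof of Proposition 5.* For a fixed contraction $A$, the map $\zeta\mapsto U_\zeta(A)$ is holomorphic near the closed unit disc, and $U_0(A)=A$. Write $Z_t$ for the state of one head. The mean value property gives

$$\mathbb EZ_t=s_t,\qquad\mathbb E[U_\zeta(A_t)Z_{t-1}]=A_ts_{t-1}.$$

Unitarity on the circle then gives

$$\mathbb E|Z_t|^2=\mathbb E|Z_{t-1}|^2+2\langle A_ts_{t-1},b_t\rangle+|b_t|^2=\mathbb E|Z_{t-1}|^2+|s_t|^2-|A_ts_{t-1}|^2.$$

The variance $\mathbb E|Z_t|^2-|s_t|^2$ therefore increases at step $t$ by exactly $|s_{t-1}|^2-|A_ts_{t-1}|^2$. Averaging $H$ independent heads divides it by $H$, and taking real parts cannot increase the error. □
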